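# RESTARTS, SPARE OUTPUTS AND LOST USERS IN CONTINUOUS BLIND SOURCE SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many blind receivers must run in parallel so that, on every full-rank channel from $p$ users to $m\ge p$ antennas, one of them recovers at least $k$ users. The users have a common symmetric distribution with nonzero kurtosis, there is no noise, and each receiver depends continuously on the exact statistics of its input. We prove that $N$ receivers with $n$ outputs each can do this if and only if $N(n-k+1)$ exceeds a threshold independent of $N$ and $n$. When $m=p$ or $2m-p$ is a power of two, the threshold for recovering all users is exactly $D=p(2m-p-1)$. In these cases an optimal bank of $N$ receivers with $p$ outputs loses $(1+o(1))D/N$ users on its worst channel, for $m\ll N\ll D$. When $m$ and $p$ are powers of two, even one user requires at least $m\log_2p$ outputs in total. Finally, the gradient flow of Papadias's orthogonally constrained kurtosis criterion separates every channel from one of $D+1$ generic fixed starting points, which is optimal in the exact cases above.

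## 1. INTRODUCTION

Papadias [13] proposed two kurtosis criteria for separating identically distributed users and showed that, for two users, they have no undesired local minima. He treated more users in [14]. Boumal [7] and Jin [10] have since proved that every non-separating stationary point of the real orthogonally constrained criterion has a second-order escape direction. Such results give convergence from *almost every* starting point. A receiver, however, fixes its starting point before the channel is known, and some channels defeat that choice. In fact, the simulation in [13] starts exactly at a non-separating stationary point.

One may try to cover *every* channel by using a better criterion, a data-dependent start, several starts or spare outputs, or by giving up some users. Here we bound what any combination of these remedies can achieve, as long as each receiver is continuous. The obstruction is the assumption of [13] that all users have the same distribution, which leaves the data with no information about their order.

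Bounding the number of continuous branches of an algorithm by the Schwarz genus [15] is an idea of Smale [17]. The closest results we know concern spaces of orthogonal frames. Blagojević and Karasev [4] treat the genus of real frames under signed permutations, and Basu and Kundu [2] treat flags under cyclic groups of prime order. For unordered $p$-tuples of orthogonal lines in $\mathbb C^p$, the Lusternik–Schnirelmann category is at least $p(p-1)/2+1$ [18], and at least $7$ for $p=3$ [9]. The category bounds the genus from above, so these estimates give no lower bound on the number of receivers. For two users the topology is that of the embedding problem for complex projective space [8]. All these works concern free group actions. Allowing a receiver to lose users leads to actions that are not free, and we handle them with an explicit Borsuk–Ulam theorem for complex frames.

Section 2 gives the model and a necessary and sufficient condition for guaranteed recovery. Section 3 bounds the threshold in this condition. Section 4 shows that the kurtosis criterion attains the upper bound. Examples and conclusions follow in Sections 5 and 6.

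## 2. CONDITIONS FOR GUARANTEED RECOVERY

Let $2\le p\le m$. The sources $A=[a_1\cdots a_p]^T$ are independent copies of a unit-variance variable $a$ with finite fourth moment and kurtosis $K_a\neq0$. We assume that $a$ and $-a$ have the same distribution, as in QAM. A *channel* is a complex $p\times m$ matrix $\mathbf C$ of rank $p$, and the received vector is $Y=\mathbf C^TA$. A filter $w\in\mathbb C^m$ produces the output $w^TY=(\mathbf Cw)^TA$. Throughout,

$$s=2m-p-1,\qquad D=ps. \tag{1}$$

The filter *captures* user $l$ if $|(\mathbf Cw)_l|>|(\mathbf Cw)_{l'}|$ for all $l'\neq l$. It recovers that user *perfectly* if, in addition, the other entries of $\mathbf Cw$ vanish. Neither property depends on the scale of $w$.

A *blind filter* is a continuous map from an open set of channels to the projective space of $\mathbb C^m$, whose domain and values depend on $\mathbf C$ only through the distribution of $Y$. Outside its domain it captures nobody. This covers any fixed number of steps of a continuous update driven by moments of $Y$, from a fixed or continuously computed start. It also covers the limit of such an iteration wherever the convergence is locally uniform.

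An *$(N,n)$-bank* consists of $N$ receivers, each made of $n$ blind filters. It *guarantees $k$ users* if on every channel some receiver captures at least $k$ different users. The final choice of that receiver and of its useful outputs is unrestricted.

Let $\Lambda$ be the closed group of unit scalars $\zeta$ for which $\zeta a$ is distributed as $a$. Two channels give the same distribution of $Y$ exactly when they differ by a permutation of rows and by row factors in $\Lambda$. To see the necessity, note that equal covariances give $\mathbf C'=\mathbf Q\mathbf C$ with $\mathbf Q$ unitary. Apply the beamformer $\mathbf C^+=\mathbf C^H(\mathbf C\mathbf C^H)^{-1}$ to both channels and compare kurtoses, as in [13, Theorem I]. This gives $\sum_l|q_{lj}|^4=1$, so each column of $\mathbf Q$ has one nonzero entry. Comparing the output distributions puts that entry in $\Lambda$.

Let $\mathcal S$ be the manifold of channels with orthonormal rows. Its real dimension is $D+p$. The symmetric group $S_p$ acts on $X=\mathcal S/\Lambda^p$ by permuting rows. For $1\le k\le p$, call a finite $S_p$-CW complex *$k$-admissible* if the stabilizer of each of its points fixes at least $k$ users. Define

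$$\nu(m,p,k)=\min\{\dim\mathcal K:\ \mathcal K\text{ is }k\text{-admissible and admits an equivariant map }X\to\mathcal K\}. \tag{2}$$

The source distribution is fixed and omitted from the notation. Forgetting all row phases maps $X$ to a compact free $S_p$-manifold of dimension $D$. Hence

$$\nu(m,p,k)\le D. \tag{3}$$

We use the following standard principle, proved by extending a map over one cell in each orbit. Here $(-1)$-connected means nonempty.

**(E)** Let a finite group act on a space $Z$, and let $\mathcal K$ be an equivariant CW complex of dimension at most $d$. If the fixed set $Z^H$ is $(d-1)$-connected for every stabilizer $H$ of a point of $\mathcal K$, then there is an equivariant map $\mathcal K\to Z$.

Let $P(n,p,k)$ be the set of partial maps from $\{1,\dots,n\}$ to $\{1,\dots,p\}$ that take at least $k$ values. Order it by extension and identify it with the simplicial complex of its chains. This complex has dimension $n-k$. The case $k=p$ of the next lemma is due to Babson and Kozlov [1].

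**Lemma 1:** *For $0\le k\le\min(n,p)$, the complex $P(n,p,k)$ is $(n-k-1)$-connected.*

*Proof:* For $k=0$ it is a cone, and for $n=k$ it is nonempty. Let $n>k\ge1$, put $c=n-k-1$, and use induction on $n$. Let $P_l$ consist of the maps that either send $n$ to $l$ or are undefined at $n$. These subcomplexes cover $P(n,p,k)$. Any two of them meet in the same copy of $P(n-1,p,k)$, which is $(c-1)$-connected.

On $P_l$, first assign the value $l$ to $n$, and then erase every other occurrence of $l$. Each operation preserves order and is comparable with the identity, so it is a homotopy equivalence onto its image [3]. Thus $P_l\simeq P(n-1,p-1,k-1)$, which is $c$-connected. A union of two $c$-connected complexes with $(c-1)$-connected intersection is $c$-connected [3]. Adding the $P_l$ one at a time finishes the proof. □

**Theorem I:** *Under the above assumptions, let $1\le k\le\min(n,p)$. An $(N,n)$-bank that guarantees $k$ users exists if and only if*

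$$N(n-k+1)>\nu(m,p,k). \tag{4}$$

*When (4) holds, the bank can be chosen to recover the $k$ users perfectly.*

*Proof:* Let $J$ be the join of $N$ copies of $P(n,p,k)$. It has dimension $N(n-k+1)-1$. A permutation that preserves a simplex of $J$ fixes its vertices, and hence fixes at least $k$ users. So $J$ is $k$-admissible.

*Necessity:* Let $O_{ijl}\subset X$ be the open set on which filter $j$ of receiver $i$ captures user $l$. These sets are disjoint for different $l$, and blindness gives $\pi O_{ijl}=O_{ij\pi(l)}$ for $\pi\in S_p$. Let $\psi_{ijl}$ be the distance to the complement of $O_{ijl}$ in an invariant metric. Identify a partial map $\alpha$ with its graph, and give the vertex $\alpha$ of the $i$-th copy the weight

$$\max\Big\{0,\ \min_{(j,l)\in\alpha}\psi_{ijl}-\max_{(j,l)\notin\alpha}\psi_{ijl}\Big\}. \tag{5}$$

For fixed $i$, the vertices of positive weight are superlevel sets of $(j,l)\mapsto\psi_{ijl}$, so they form a chain. If receiver $i$ captures $k$ users, the vertex $\{(j,l):\psi_{ijl}>0\}$ has positive weight. Normalizing the weights therefore gives a continuous equivariant map $X\to J$, and (4) follows.

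*Sufficiency:* If a subgroup $H$ fixes exactly $p'\ge k$ users, then $J^H$ is the join of $N$ copies of $P(n,p',k)$. By Lemma 1 this join is $(N(n-k+1)-2)$-connected. By (4) and (E), a complex attaining (2) maps equivariantly to $J$. We obtain an equivariant map $\Psi:X\to J$.

Let $O_{ijl}$ be the set of $x$ for which $\Psi(x)$ gives positive weight to a vertex $\alpha$ of the $i$-th copy with $\alpha(j)=l$. These sets are open, are permuted as before, and are disjoint for different $l$. For a channel $\mathbf C$ put

$$\mathbf U=(\mathbf C\mathbf C^H)^{-1/2}\mathbf C\in\mathcal S. \tag{6}$$

When the class of $\mathbf U$ lies in $O_{ijl}$, let filter $j$ of receiver $i$ be the line spanned by column $l$ of $\mathbf C^+$. This rule is continuous. It is unchanged by row permutations and by row factors in $\Lambda$, so it is blind. On every channel some vertex has positive weight, and the corresponding receiver recovers $k$ users perfectly. □

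Restarts and spare outputs are therefore exactly interchangeable: only the product in (4) matters.

## 3. LOWER BOUNDS

Label the users by $I=\{m-p,\dots,m-1\}$, and note that $\sum_{a\in I}a=D/2$. Call $(m,p)$ *dyadic* if $I$ can be partitioned into pairs whose sums have the form $2^e-1$, possibly together with the singleton $\{0\}$.

Such a partition is unique. If the largest remaining element satisfies $2^{e-1}\le a<2^e$, its partner $b<a$ satisfies $2^{e-1}\le a+b\le 2^{e+1}-3$, which forces $b=2^e-1-a$.

If $2m-p$ is a power of two, then $(m,p)$ is dyadic, with $a$ paired to $s-a$. Every $(p,p)$ is dyadic too. For $2^{e-1}<p\le2^e$, pair $a$ with $2^e-1-a$ in the range $2^e-p\le a\le p-1$, and repeat on the shorter initial interval that remains.

For dyadic $(m,p)$, let $\Gamma$ be the group of permutations of $I$ that send each pair to a pair with the same sum. Let $V$ be the space of families $(v_a)$, indexed by the paired users, with

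$$v_a=-v_b\in\mathbb R^{2(a+b)}\quad\text{for each pair }\{a,b\}. \tag{7}$$

Then $\dim V=D$, and $\Gamma$ acts on $V$ by permuting indices.

**Lemma 2:** *If $(m,p)$ is dyadic, every continuous $\Gamma$-equivariant map $\mathcal S\to V$ that is invariant under sign changes of rows has a zero.*

*Proof:* The group $\tilde\Gamma=\{\pm1\}^p\rtimes\Gamma$ acts freely on $\mathcal S$. It acts on $V$ through $\Gamma$ and on $\mathbb R^p$ by signed permutations. Equivariant maps $\mathcal S\to V\oplus\mathbb R^p$ are sections of a vector bundle whose rank equals the dimension of the closed manifold $\mathcal S/\tilde\Gamma$. If one section has a single zero, of odd local degree, then the top Stiefel–Whitney class is nonzero and every section has a zero (compare [12]). It suffices to construct such a section $\Phi$.

Read row $a$ as the coefficients of a polynomial $u_a(t)$ of degree less than $m$. A bar conjugates coefficients, and $\operatorname{ord}$ is the order of vanishing at $0$. For a pair $\{a,b\}$ with sum $d$, and with $\lambda=2$, put

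$$Q(t)=u_a(t)\bar u_a(\lambda t)-u_b(t)\bar u_b(\lambda t)=\sum_i q_it^i, \tag{8}$$

$$v_a=(\operatorname{Re}q_0,\dots,\operatorname{Re}q_{d-1};\ \operatorname{Im}q_1,\dots,\operatorname{Im}q_d). \tag{9}$$

Let $\Phi$ consist of these vectors and the $p$ numbers $\operatorname{Im}u_a(2)$. It is smooth and equivariant.

*Step 1: the zeros.* Since $q_0$ is real, at a zero of $\Phi$ we have $\operatorname{ord}Q\ge d$ for each pair. The span of $u_a,u_b$ has an orthonormal basis $f,g$ with orders $\alpha>\beta$ and positive lowest coefficients. In this basis

$$Q=\rho\,[g(t)\bar g(\lambda t)-f(t)\bar f(\lambda t)]+\zeta f(t)\bar g(\lambda t)+\bar\zeta g(t)\bar f(\lambda t), \tag{10}$$

where $\rho$ is real and $\rho^2+|\zeta|^2=1$. If $\rho\ne0$, then $\operatorname{ord}Q=2\beta<\alpha+\beta$. If $\rho=0$, then $\operatorname{ord}Q=\alpha+\beta$, because the coefficient of $t^{\alpha+\beta}$ is a positive multiple of

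$$\zeta\lambda^\beta+\bar\zeta\lambda^\alpha\neq0. \tag{11}$$

Thus $d\le\alpha+\beta$, and equality requires $\rho=0$.

The polynomials $f,g$ of all pairs, with the unpaired row if there is one, are orthonormal. At most $m-i$ of them have order at least $i$, so their orders sum to at most $\sum_{a\in I}a$. The numbers $d$ already have this sum. Hence every inequality is an equality: the orders are exactly the elements of $I$, the unpaired row has order $0$, and each pair has $\rho=0$ and $\alpha+\beta=d$.

Orthogonality, applied from the highest order downward, now shows that these polynomials are monomials. By uniqueness of the partition, the sets $\{\alpha,\beta\}$ are its pairs. The equation $\operatorname{Im}q_d=0$ and (11) give $\zeta=\pm1$. So $u_a,u_b$ are unit multiples of $(t^\alpha\pm t^\beta)/\sqrt2$, in either order. The last $p$ equations make all the multiples real. The zeros of $\Phi$ therefore form the single $\tilde\Gamma$-orbit of the frame

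$$u_a=(t^a+t^b)/\sqrt2,\qquad u_b=(t^a-t^b)/\sqrt2\qquad(a>b), \tag{12}$$

with the unpaired row equal to $1$.

*Step 2: reduction to real frames.* Near (12), choose coordinates $(x,y)$ in which complex conjugation is $(x,y)\mapsto(x,-y)$. The real frames are given by $y=0$ and have dimension $D/2$. Write $\Phi=(\Phi',\Phi'')$, where $\Phi'$ consists of the $D/2$ real parts in (9). Then $\Phi'$ is even in $y$ and $\Phi''$ is odd in $y$.

On a small ball, perturb $\Phi$ to $(\Phi'-c,\ \Phi''-By)$ with a small vector $c$ and a small matrix $B$. For almost every $(c,B)$ all zeros are nondegenerate. For $y\ne0$ this is parametric transversality. For $y=0$ the Jacobian has diagonal blocks $\partial_x\Phi'$ and $\partial_y\Phi''-B$ and no others, so it suffices to take $c$ regular and then $B$ generic. The zeros with $y\neq0$ come in pairs. Hence the local degree of $\Phi$ has the parity of the local degree of $\Phi'(\cdot,0)$.

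*Step 3: the real degree.* For real frames $\zeta$ is real, so (11) holds for every $\lambda\in[1,2]$. By the argument of Step 1, the zeros of $\Phi'$ on real frames stay fixed as $\lambda$ decreases to $1$. We may therefore take $\lambda=1$. Then $Q=2h_ah_b$, where $h_a=(u_a+u_b)/\sqrt2$ is near $t^a$ and $h_b=(u_a-u_b)/\sqrt2$ is near $t^b$. The coefficients of $t^i$ in $h_a$, for $i<a$ and all paired users $a$, are local coordinates on the real frames.

By the inverse function theorem, $h_a=\pi_a\eta_a$ smoothly, where $\pi_a$ is monic of degree $a$ and near $t^a$, and $\eta_a$ has degree less than $m-a$ and is near $1$. To first order, the lower coefficients of $\pi_a$ equal those of $h_a$, so they are local coordinates as well. Each $\eta_a\eta_b$ has positive constant term. Deforming it linearly to $1$ thus creates no new zeros modulo $t^{a+b}$.

What remains is the product, over all pairs, of the maps

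$$(\pi_a,\pi_b)\longmapsto\pi_a\pi_b-t^{a+b}. \tag{13}$$

A monic polynomial with $a+b$ distinct small real roots has exactly $\binom{a+b}{a}$ such factorizations. They all lie near $(t^a,t^b)$, and they are regular because the factors are coprime. Since $a+b=2^e-1$, this binomial coefficient is odd. Hence the local degree is odd. □

We now bound $\nu$ in three situations.

- **Recovery of $k$ users, dyadic sizes**

Let $H\subset\Gamma$ fix at least $k$ users, and let $F\subset I$ be its set of fixed users. If $H$ fixes one member of a pair, it fixes the other member and that pair's whole summand in (7). Therefore

$$\dim V^H\ge2\sum_{a\in F}a. \tag{14}$$

Suppose that $\mathcal K$ attains (2) and that $\dim\mathcal K<\dim V^H$ for all such $H$. Then (E) gives a $\Gamma$-equivariant map from $\mathcal K$ to the unit sphere of $V$. Because $-1\in\Lambda$, its composition with $\mathcal S\to X\to\mathcal K$ contradicts Lemma 2. Hence $\nu\ge\min_H\dim V^H$.

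For $m=p$, (14) is at least $2(0+1+\dots+(k-1))=k(k-1)$. If $2m-p$ is a power of two, every pair has sum $s$, and (14) is at least $ks$. If $k\ge p-1$, then $H$ is trivial and $\nu\ge D$.

- **Recovery of all users, arbitrary sizes**

Appending a zero column shows that $\nu$ is nondecreasing in $m$. Let $p$ be even, and let $M$ be the largest power of two not exceeding $2m-p$. Then $M-1\ge(2m-p)/2$. If $M\ge p$, restrict to $(M+p)/2$ antennas. Otherwise restrict to $p$ antennas. In both cases

$$\nu(m,p,p)\ge p(M-1)\ge p(2m-p)/2. \tag{15}$$

For odd $p$, give one user an antenna of its own. This gives $\nu(m,p,p)\ge\nu(m-1,p-1,p-1)\ge(p-1)s/2$. Also $\nu(m,p,p-1)=\nu(m,p,p)$, since a permutation that fixes $p-1$ users is the identity.

- **Recovery of one user**

Let $p=2^e$, and let $m$ be a power of two. We use the characteristic classes of a regular representation, as is done for configuration spaces in [5]. Identify the users with the elements of $E=(\mathbb Z/2)^e$, acting on itself by translation. No nonzero element fixes a user, so $E$ acts freely on every $k$-admissible complex $\mathcal K$. With coefficients in $\mathbb F_2$, the map

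$$H^*(BE)=\mathbb F_2[x_1,\dots,x_e]\longrightarrow H^*(\mathcal S/E) \tag{16}$$

therefore factors through $H^*(\mathcal K/E)$ for a complex attaining (2). It vanishes in degrees above $\nu$.

We compute its kernel from the Serre spectral sequence of $\mathcal S\to\mathcal S/E\to BE$. By Borel's description of Stiefel bundles [6], $H^*(\mathcal S)$ is an exterior algebra on classes $\omega_i$ of degree $2i-1$, for $m-p<i\le m$. The class $\omega_i$ transgresses to the part $\theta_i$ of degree $2i$ of the inverse total Chern class $\prod_\chi(1+\chi^2)^{-1}$. Here $\chi$ runs over all linear forms in $x_1,\dots,x_e$.

Let $\varphi(t)=\prod_\chi(t+\chi^2)$, and let $R(t)$ be the remainder of $t^m$ modulo $\varphi$. Then

$$R(t)=\varphi(t)\sum_{i>m-p}\theta_i\,t^{m-p-i}. \tag{17}$$

So $\theta_i$ equals the coefficient of $t^{m-i}$ in $R$, modulo the earlier transgressions.

The roots of $\varphi$ form an $\mathbb F_2$-vector space, so $\varphi$ contains only the powers $t^{2^i}$. Repeated squaring gives $R=\sum_{i=0}^{e-1}\rho_it^{2^i}$, with $\deg\rho_i=2(m-2^i)$. At a common zero of the $\rho_i$ over $\overline{\mathbb F}_2$, the polynomial $\varphi$ divides $t^m$, so all the $x_i$ vanish. Hence the $e$ forms $\rho_i$ are a regular sequence.

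Each successive transgression is thus either zero or a non-zero-divisor, modulo the earlier ones. By induction, each page is the polynomial ring modulo the transgressions so far, tensored with an exterior algebra on the surviving $\omega_i$. The kernel of (16) is therefore $(\rho_0,\dots,\rho_{e-1})$. The quotient by this ideal is nonzero in degree

$$\sum_{i=0}^{e-1}(\deg\rho_i-1)=(2m-1)e-2(p-1). \tag{18}$$

Together with (3), these three arguments prove the following theorem.

**Theorem II:** *Under the assumptions of Section 2, the threshold $\nu=\nu(m,p,k)$ satisfies:*

*(a) $k(k-1)\le\nu\le D$.*

*(b) If $2m-p$ is a power of two, then $\nu\ge ks$.*

*(c) If $m$ and $p$ are powers of two, then $\nu\ge(2m-1)\log_2p-2(p-1)$, even for $k=1$.*

*(d) If $k\ge p-1$, then $\nu\ge\lfloor p/2\rfloor s$. If in addition $(m,p)$ is dyadic, then $\nu=D$.*

Let $L(N)$ be the least $r$ for which some $(N,p)$-bank guarantees $p-r$ users.

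**Corollary:** *If $m=p$ or $2m-p$ is a power of two, then*

$$\Big\lfloor\frac{D+2s}{N+2s}\Big\rfloor\ \le\ L(N)\ \le\ \Big\lfloor\frac DN\Big\rfloor. \tag{19}$$

*In particular, $L(N)=(1+o(1))D/N$ when $N/m\to\infty$ and $D/N\to\infty$. The two bounds differ by at most one when $N\ge s\sqrt{2p}$.*

*Proof:* The upper bound is trivial if $D/N\ge p$, and otherwise follows from (3) and (4). The lower bound is trivial if $r=L(N)$ equals $p$. If $r<p$, Theorem II(a) for $m=p$, or II(b) in the other case, gives $\nu(m,p,p-r)\ge D-2sr$. Then (4) yields $(N+2s)(r+1)>D+2s$, which is the lower bound. The two fractions in (19) differ by less than $2sD/N^2$ for $N\le D$, and both floors vanish for $N>D$. □

## 4. THE KURTOSIS CRITERION

Let $\mathbf W$ be an $m\times p$ beamformer and $\mathbf G=\mathbf C\mathbf W$. Criterion (8) of [13] maximizes $f(\mathbf G)=\sum_{l,j}|g_{lj}|^4$ over unitary $\mathbf G$. Let $\mathbf T$ have entries $|g_{lj}|^2g_{lj}$. Up to a time scale, the gradient flow of $f$ is realized by

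$$\dot{\mathbf W}=\mathbf W(\mathbf G^H\mathbf T-\mathbf T^H\mathbf G). \tag{20}$$

This update is blind, because $(\mathbf G^H\mathbf T)_{ij}=\operatorname{cum}(z_i^*,z_j,z_j^*,z_j)/K_a$ for the outputs $z_j$.

Given a fixed matrix $\mathbf W_i$, run $i$ starts from

$$\mathbf W=\mathbf R\mathbf W_i\,(\mathbf W_i^H\mathbf R\mathbf C^H\mathbf C\mathbf R\mathbf W_i)^{-1/2},\qquad\mathbf R=((\mathbf C^H\mathbf C)^+)^{1/2}, \tag{21}$$

where $^+$ is the pseudoinverse. This uses only the covariance $\mathbf C^H\mathbf C=E(Y^*Y^T)$. With $\mathbf U$ as in (6), the initial $\mathbf G$ is the unitary polar factor of $\mathbf U\mathbf W_i$. The run *fails* if $\mathbf U\mathbf W_i$ is singular, or if $\mathbf G$ does not converge to a separating matrix, that is, a permutation matrix with phases.

We first show that each non-separating stationary point has a direction of positive curvature. The argument is Jin's [10], written for complex entries. At such a point $\mathbf M=\mathbf T^H\mathbf G$ is Hermitian. Among the entries of modulus less than one, take a largest. After permutations and a phase change it is $g_{11}=\gamma\in(0,1)$. Let $\Sigma$ be the sum of $|g_{lj}|^4$ over the other entries of the first row and column. Then $\Sigma\le2\gamma^2(1-\gamma^2)$.

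Put $r=\mathbf G^He_1$ and $\Omega=re_1^H-e_1r^H$. The entries of $\mathbf G\Omega$ are $x_{lj}=\delta_{l1}\delta_{j1}-g_{l1}g_{1j}$, and

$$\Omega^2=\gamma(re_1^H+e_1r^H)-rr^H-e_1e_1^H .$$

We have $e_1^H\mathbf Mr=\gamma^3$ and $r^H\mathbf Mr+e_1^H\mathbf Me_1=2\gamma^4+\Sigma$, so $\operatorname{tr}(\mathbf M\Omega^2)=-\Sigma$. The coefficient of $\tau^2$ in $f(\mathbf Ge^{\tau\Omega})$ is therefore

$$\sum_{l,j}\big[4(\operatorname{Re}g_{lj}^*x_{lj})^2+2|g_{lj}x_{lj}|^2\big]-2\Sigma\ \ge\ 6\gamma^2(1-\gamma^2)^2+(6\gamma^2-2)\Sigma, \tag{22}$$

where the inequality keeps only the first row and column. The right side is positive if $\gamma^2\ge1/3$. Otherwise it is at least $\gamma^2(1-\gamma^2)(2+6\gamma^2)>0$.

Every trajectory of an analytic gradient flow on a compact manifold converges to a stationary point [11]. Apply the center-stable manifold theorem [16, Theorem III.7] to the time-one map at a non-separating stationary point. By (22), the points whose forward orbits stay in a suitable neighborhood lie in a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover these stationary points. Take preimages under the flow at integer times and under the polar map, which is a submersion. It follows that the set $\mathcal B$ of values of $\mathbf U\mathbf W_i$ that cause failure lies in countably many $C^1$ submanifolds $\mathcal B_h\subset\mathbb C^{p\times p}$ of positive codimension.

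The set $\mathcal B$ is invariant under row phases. Up to row phases, $\mathcal S$ is covered by finitely many smooth families $\mathbf U(\xi)$ with $\xi\in\mathbb R^D$. For each family, the map

$$(\xi,\mathbf W_1,\dots,\mathbf W_{D+1})\longmapsto(\mathbf U(\xi)\mathbf W_1,\dots,\mathbf U(\xi)\mathbf W_{D+1}) \tag{23}$$

is a submersion. The preimage of $\mathcal B_{h_1}\times\dots\times\mathcal B_{h_{D+1}}$ has codimension at least $D+1$, so its projection to the space of starting matrices has measure zero. Outside a countable union of such null sets, no channel makes all $D+1$ runs fail.

For such starting matrices and $\epsilon>0$, consider the set of $\mathbf U$ for which some run has $f>p-\epsilon$ at time $\tau$. These sets are open, increase with $\tau$, and cover the compact space $\mathcal S$. So one of them is all of $\mathcal S$. If $f>p-1/2$, each column of $\mathbf G$ has an entry of squared modulus above $1/2$, and these entries lie in different rows. Combining this with Theorems I and II gives the following result.

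**Theorem III:** *Under the assumptions of Section 2, almost every choice of $D+1$ fixed starting matrices has the following properties. On every channel, at least one run of (20)–(21) converges to perfect separation. Stopped at a suitable time independent of the channel, the runs form a $(D+1,p)$-bank that guarantees all $p$ users. If $(m,p)$ is dyadic, no $(D,p)$-bank guarantees even $p-1$ users, whatever criterion it uses.*

## 5. EXAMPLES

For $m=p=2$ we have $D=2$. The simulation in [13] uses a $45^\circ$ rotation as the channel and starts from $\mathbf W=\mathbf I$. All $|g_{lj}|^2$ then equal $1/2$, and the mean dynamics do not move. Theorem III shows that any two continuous blind receivers with two outputs each have a common bad channel. Three starts suffice:

$$\mathbf I,\qquad\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\frac1{\sqrt2}\begin{bmatrix}1&1\\\sqrt{-1}&-\sqrt{-1}\end{bmatrix}.$$

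Indeed, $f=1+(2|g_{11}|^2-1)^2$, and the three initial values of $(2|g_{11}|^2-1)^2$ sum to one. Some run thus starts with $f\ge4/3$, whereas the non-separating stationary points have $f=1$ by [13, Eq. (16)].

For $m=p=16$ we have $D=240$. All users can be guaranteed by $241$ receivers with $16$ outputs, by $16$ receivers with $31$ outputs, or by one receiver with $256$ outputs. In each design, neither number can be lowered while the other is kept. An optimal bank of $60$ receivers with $16$ outputs loses three or four users on its worst channel. For any $94$ blind filters there is a channel on which none of them captures any user. With $24$ antennas and the same $16$ users, the number of $16$-output receivers needed rises from $241$ to $497$.

## 6. CONCLUSIONS

For noiseless mixtures of identically distributed symmetric users with nonzero kurtosis, we have bounded the cost of passing from almost-everywhere convergence to recovery on every channel. For continuous blind receivers this cost depends only on $N(n-k+1)$. For full recovery it is of order $mp$ at all sizes. We have found it exactly at dyadic sizes, where no other criterion needs fewer starts than the orthogonally constrained criterion of [13].

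The lower bounds concern deterministic continuous receivers with exact statistics. They do not prevent a randomized receiver from succeeding with probability one on each given channel. Apart from Section 4, the banks that attain (4) come from an existence proof. The exact threshold remains undetermined at non-dyadic sizes and for $k\le p-2$. In particular, for $k=1$ and $m=p$ a power of two, it lies between orders $p\log p$ and $p^2$.
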